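# How Much Fuel a Chance Constraint Saves: An Exact Law for the Double Integrator with Application to Approach Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance constraints have been proposed for spacecraft rendezvous as a way of using less fuel than robust control. This paper determines the largest possible saving, over all causal policies, for a double integrator with bounded, zero-mean, iid disturbances and a two-sided position constraint. With impulsive thrust and a fixed corridor, allowing violations on a fraction $\epsilon$ of the steps multiplies the least long-run fuel rate by exactly $1-\epsilon$. This holds for every corridor width and every such disturbance law.

The same factor is obtained asymptotically for a plant with iid mass uncertainty, position noise and a bounded thrust that can overcome the disturbance. The limits considered are a wide corridor and a long approach through a linearly narrowing one. In these limits, chance constraints imposed conditionally at each step, as in offline-sampling Stochastic Model Predictive Control, save nothing at leading order. If the velocity disturbance is independent of the other uncertainties, hard-constrained affine policies use an unbounded multiple of the optimal fuel.

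**Index Terms.** Chance Constraints; Fuel Consumption; Performance Limits; Singular Stochastic Control; Stochastic Model Predictive Control; Spacecraft Rendezvous.

## I. Introduction

Stochastic Model Predictive Control (SMPC) accepts a small probability of constraint violation in return for better performance. In proximity operations, performance largely means fuel. Mammarella et al. [1] extended the offline-sampling scheme of [2] to plants with both parametric and additive uncertainty. They tested the resulting controller, OS-SMPC, on a floating spacecraft modeled by two double integrators. With a risk of 5% per constraint, they measured an average control effort of 4.69 Ns, against 14.24 Ns for a tube-based robust controller. They attribute the gap to the lower conservatism of the stochastic design.

This raises the question of how much fuel the accepted risk can buy when both designs are optimal. For general linear systems it can buy all of it. Take $x_{k+1}=x_k/2+u_k+w_k$, with equiprobable $w_k=\pm1$ and the constraint $|x_k|\le2(1-\epsilon)$, where $0<\epsilon<1/2$. Without control, the stationary law is uniform on $[-2,2]$, so a violation rate $\epsilon$ costs nothing. The hard constraint forces a correction during every long run of equal disturbances.

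This paper makes two contributions. The first is an exact answer for the impulsive double integrator: risk $\epsilon$ saves the fraction $\epsilon$ of the long-run fuel. The second carries this law, asymptotically, to a plant with the thrust limit, mass uncertainty and position noise considered in [1].

### A. An Exact Trade-off Between Risk and Fuel

Fuel-optimal correction of random errors goes back to Bather and Chernoff [3]. Its long-run version is ergodic singular control. This was studied for scalar Brownian motion by Karatzas [4], and in several dimensions by Menaldi, Robin and Taksar [5] and by Hynd [6], all with convex running costs. See [7] for recent multidimensional results.

In predictive control, time-average violation constraints are enforced in [8], [9], and the benefits of stochastic designs are examined critically in [10]. Recent work gives tractable chance-constrained designs for low-thrust transfers, funnel corridors and rendezvous [11]–[13]. Such designs bound the optimal cost from above. We know of no earlier result that determines the optimal trade-off between risk and fuel for a double integrator.

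The difficulty is that the penalty for a violation is not convex. Momentum also suggests a cheap way to use the risk: overshoot briefly whenever braking would be expensive, and let later disturbances remove part of the velocity. We show that, in the long run, no such policy improves on switching the controller off with probability $\epsilon$. The proof extends the value function of the hard-constrained problem beyond the walls of the corridor. The extension loses nothing because it is optimal for a vehicle at rest on a wall to apply no thrust.

Several tools are borrowed. These are the vanishing-discount method, as in [5], [6], supermodularity arguments in the style of Topkis [14], and the tube construction [15]. The braking rule of Appendix A is a discrete analogue of the inelastic reflection studied by Bertoin [16].

### B. The Approach Problem

We then consider a chaser that follows a prescribed constant-velocity reference for $T$ steps, inside a box that narrows linearly toward the docking port. The least fuel under hard constraints is of order $T^{2/3}$. As $T\to\infty$, chance constraints multiply it by $1-\epsilon$, and the conditional constraints of [1], [2] multiply it by one. Under an independence assumption, hard-constrained affine policies need at least order $T^{3/4}$. A large gap between a stochastic and a robust design can therefore come from the structure of the robust controller, but in this limit it cannot come from a small accepted risk.

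Section II proves the exact law. Section III introduces the approach model, Section IV gives the results for it, and Section V concludes. Two longer proofs are in the appendices.

*Notation.* $\mathbb P_k$ is probability conditional on the information $\mathcal F_k$ available at time $k$. A hard constraint is one that holds almost surely. A function $V(x,v)$ is supermodular if $V(x,v')-V(x,v)$ is nondecreasing in $x$ whenever $v\le v'$. The positive constants $c$ and $C$, and those in $O(\cdot)$, may change between occurrences. They depend only on the plant and, for a narrowing corridor, on its slope and final width.

## II. Fuel and Risk for the Impulsive Double Integrator

Consider the system

$$
z_k=v_k+a_k,\qquad x_{k+1}=x_k+z_k,\qquad v_{k+1}=z_k+w_k, \tag{1}
$$

with position $x_k$, velocity $v_k$ and impulse $a_k\in\mathbb R$. The variable $z_k$ is the velocity just after the impulse.

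**Assumption 1 (Velocity Disturbance).** The $w_k$ are iid, with zero mean, variance $\sigma^2>0$ and $|w_k|\le\bar w$. Each $w_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

A *policy* is any input sequence adapted to $(\mathcal F_k)$. It may be nonlinear, randomized and history dependent. For $x_0=v_0=0$ and a corridor of half-width $r>0$, define

$$
F_\epsilon(T,r)=\inf\Big\{\mathbb E\Big[\sum_{k=0}^{T-1}|a_k|+|v_T|\Big]\ :\ \frac1T\sum_{k=1}^{T}\mathbb P\{|x_k|>r\}\le\epsilon\Big\}. \tag{2}
$$

The term $|v_T|$ is the final braking burn.

### A. The Hard-Constrained Problem

Let $\mathcal K$ be the set of convex, supermodular functions on $[-r,r]\times\mathbb R$ that are 2-Lipschitz in $x$ and 1-Lipschitz in $v$. For $V\in\mathcal K$, put $G(y,z)=\mathbb EV(y,z+w_0)$, so that $G\in\mathcal K$. Define

$$
\mathcal TV(x,v)=\min_{z:\,|x+z|\le r}\{|z-v|+G(x+z,z)\}.
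$$

**Lemma 1 (Optimality Equation).** There are a number $\lambda=\lambda(r)$ and a function $V\in\mathcal K$, with $\min V=0$, such that

$$
\lambda+V=\mathcal TV. \tag{3}
$$

**Proof.** We first show that $\mathcal T$ maps $\mathcal K$ into itself. Convexity and both Lipschitz bounds follow from the form

$$
\mathcal TV(x,v)=\min_{|y|\le r}\{|y-x-v|+G(y,y-x)\}.
$$

This form also shows that $\mathcal TV-|v|$ is bounded.

For supermodularity, let $x\le x'$ and $v\le v'$. Let $z$ and $z'$ be minimizers at $(x,v)$ and $(x',v')$. We need feasible choices at $(x,v')$ and $(x',v)$ whose total cost is no larger.

If $z\ge z'$, use $z$ at $(x,v')$ and $z'$ at $(x',v)$. The $G$ terms are unchanged, and $|z-v'|+|z'-v|\le|z-v|+|z'-v'|$.

If $z<z'$, use $z'$ at $(x,v')$ and $z$ at $(x',v)$. Both new positions lie between $x+z$ and $x'+z'$, so they are feasible. The fuel terms are unchanged. Supermodularity, followed by convexity, gives

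$$
\begin{aligned}
G(x'+z,z)-G(x+z,z)&\le G(x'+z,z')-G(x+z,z')\\
&\le G(x'+z',z')-G(x+z',z'),
\end{aligned}
$$

so the sum of the $G$ terms does not increase.

For $0<\alpha<1$, the map $V\mapsto\mathcal T(\alpha V)$ is a sup-norm contraction on the complete space $\{V\in\mathcal K: V-|v|\text{ is bounded}\}$. Let $V_\alpha$ be its fixed point, and put $W_\alpha=V_\alpha-V_\alpha(0,0)$. Then

$$
(1-\alpha)V_\alpha(0,0)+W_\alpha=\mathcal T(\alpha W_\alpha).
$$

By the Arzelà–Ascoli theorem, $W_\alpha$ converges locally uniformly to some $V\in\mathcal K$ along a sequence $\alpha\to1$. Since $\mathcal T$ uses only values on a compact set, (3) follows. Finally, $V-|v|$ is bounded, so $V$ has a minimum, which we subtract. $\square$

Summing (3) along any policy that keeps $|x_k|\le r$ gives

$$
V(x_0,v_0)+n\lambda\le\mathbb E\sum_{k<n}|a_k|+\mathbb EV(x_n,v_n). \tag{4}
$$

Equality holds for the *optimal policy*, which selects the smallest minimizer in (3). The last term is bounded, because $|v_n|\le2r+\bar w$ for $n\ge1$. Hence $\lambda(r)$ is the least long-run fuel rate under the hard constraint, from any initial state in the corridor. Taking convex combinations of policies driven by the same disturbances shows that $\lambda$ is convex in $r$.

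The next lemma is proved in Appendix A.

**Lemma 2 (Size Estimates).** For every $r>0$,

$$
\lambda\le\min\{\sigma,(4\sigma^4/r)^{1/3}\},\qquad 12r\lambda^3+2\bar w^2\lambda^2\ge\sigma^4, \tag{5}
$$

$$
\big|V(x,v)-|v|\big|\le\omega:=C(1+r)^{1/3}. \tag{6}
$$

Thus $\lambda(r)$ is of order $(1+r)^{-1/3}$. Since it is convex, positive and tends to zero, it is strictly decreasing. Convexity bounds the magnitude of its slope beyond $r$ by $2\lambda(r/2)/r$, so

$$
0\le\lambda(r)-\lambda(r+\Delta)\le C\Delta r^{-4/3}\qquad(\Delta\ge0). \tag{7}
$$

We now show that zero thrust is optimal for a vehicle at rest on a wall.

**Lemma 3 (Wall Identity).** It holds that

$$
G(\pm r,0)=\lambda+V(\pm r,0). \tag{8}
$$

**Proof.** We treat the upper wall. The lower one follows by changing the signs of $x$, $v$ and $w$.

Write $\Gamma(x,y)=G(y,y-x)$. For $x,y,y'\in[-r,r]$ with $y'\le y$, supermodularity and then convexity give

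$$
\begin{aligned}
G(y,y-x)-G(y,y-r)&\ge G(y',y-x)-G(y',y-r)\\
&\ge G(y',y'-x)-G(y',y'-r).
\end{aligned}
$$

Equivalently, $\Gamma(x,y)-\Gamma(x,y')\ge\Gamma(r,y)-\Gamma(r,y')$.

Suppose that (8) fails. Then $z=0$ is not a minimizer at $(r,0)$, so some $y'<r$ satisfies $\Gamma(r,r)-\Gamma(r,y')>r-y'$. By continuity and the preceding inequality, there is $r'\in(y',r)$ such that

$$
\Gamma(x,y)-\Gamma(x,y')>y-y'\qquad\text{for all }|x|\le r,\ y\in(r',r].
$$

From any state, moving to $y'$ instead of $y$ costs at most $y-y'$ in extra fuel. It is therefore strictly better than moving to any $y\in(r',r]$, and the optimal policy stays in $[-r,r']$. Translating this interval gives $\lambda((r+r')/2)\le\lambda(r)$, which contradicts strict monotonicity. $\square$

### B. Extension Beyond the Walls

Define a function on the whole plane by

$$
\tilde V(x,v)=
\begin{cases}
V(x,v), & |x|\le r,\\
\max\{V(r,0)+v,\ |v|-\omega-\lambda\}, & x>r,\\
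\max\{V(-r,0)-v,\ |v|-\omega-\lambda\}, & x<-r.
\end{cases}
$$

It is 1-Lipschitz in $v$, and by (6),

$$
|v|-\omega-\lambda\,\mathbf 1\{|x|>r\}\le\tilde V(x,v)\le|v|+\omega. \tag{9}
$$

**Lemma 4 (One-Step Inequality).** For all real $x,v,z$, with $y=x+z$,

$$
\tilde V(x,v)+\lambda\,\mathbf 1\{|y|\le r\}\le|z-v|+\mathbb E\tilde V(y,z+w_0). \tag{10}
$$

**Proof.** By the Lipschitz property it suffices to take $v=z$. Up to a change of signs, there are three cases.

*Case 1: $|x|\le r$ and $|y|\le r$.* The claim follows from (3).

*Case 2: $|x|\le r<y$.* Put $z'=r-x\in[0,z)$. By (3), the Lipschitz property and (8),

$$
\lambda+V(x,z)\le z-z'+G(r,z')\le z+G(r,0)=z+\lambda+V(r,0).
$$

Since $\mathbb Ew_0=0$, we also have $V(r,0)+z\le\mathbb E\tilde V(y,z+w_0)$.

*Case 3: $x>r$.* We check both terms of the maximum that defines $\tilde V(x,z)$. The term $|z|-\omega-\lambda$ satisfies the claim by (9) and Jensen's inequality. For the term $V(r,0)+z$, there are three possibilities.

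- If $y>r$, the claim follows from $\mathbb Ew_0=0$.
- If $|y|\le r$, put $z'=y-r\in(z,0]$. Then (3) gives $\lambda+V(r,0)\le|z'|+G(y,z')\le-z+G(y,z)$.
- If $y<-r$, then $z<-2r$ and $V(r,0)-V(-r,0)\le4r<-2z$. Hence $V(r,0)+z\le V(-r,0)-z\le\mathbb E\tilde V(y,z+w_0)$. $\square$

Sum (10) and use (9). For every policy with finite expected fuel, every $r>0$ and all times $k_0<k_1$, we obtain

$$
\mathbb E\sum_{k=k_0}^{k_1-1}|a_k|+\mathbb E|v_{k_1}|-\mathbb E|v_{k_0}|
\ge\lambda(r)\sum_{k=k_0+1}^{k_1}\mathbb P\{|x_k|\le r\}-C(1+r)^{1/3}. \tag{11}
$$

Each step spent inside the corridor thus costs $\lambda(r)$ on average, whatever the policy does outside.

### C. The Exact Law

**Proposition 1 (Exact Fuel–Risk Law).** Under Assumption 1, for all $r>0$, $T\ge1$ and $\epsilon\in[0,1]$,

$$
-C(1+r)^{1/3}\le F_\epsilon(T,r)-(1-\epsilon)\lambda(r)T\le C(1+r)^{1/3}+\epsilon\sigma\sqrt T.
$$

In particular,

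$$
\lim_{T\to\infty}\frac{F_\epsilon(T,r)}{F_0(T,r)}=1-\epsilon.
$$

**Proof.** The lower bound is (11) with $k_0=0$ and $k_1=T$.

For the upper bound, toss one coin at time zero. With probability $1-\epsilon$, use the optimal policy. By (6) and equality in (4), its fuel, including the final burn, is at most $\lambda T+2\omega$. With probability $\epsilon$, apply no thrust, at the cost $\mathbb E|v_T|\le\sigma\sqrt T$. $\square$

This policy leaves the corridor with probability at most $\epsilon$ over the entire mission. The same law therefore holds for time-average, stepwise and mission-wide chance constraints.

## III. Model of the Approach Maneuver

### A. Plant and Corridor

Let $p_k$ and $s_k$ be the position and velocity errors along one thrust axis, relative to a constant-velocity reference. Normalize the sampling time and the mean input gain to one. A zero-order hold gives

$$
\begin{aligned}
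p_{k+1}&=p_k+s_k+\tfrac12(1+q_k)u_k+d_k,\\
s_{k+1}&=s_k+(1+q_k)u_k+w_k,\qquad |u_k|\le\bar u.
\end{aligned} \tag{12}
$$

Here $q_k$ represents mass uncertainty and $d_k$ is position noise.

**Assumption 2 (Uncertainty and Thrust Authority).** The triples $(q_k,d_k,w_k)$ are iid, have zero mean, are $\mathcal F_{k+1}$-measurable, and are independent of $\mathcal F_k$. Assumption 1 holds, $|q_k|\le\bar q$, $|d_k|\le\bar d$, and $(1-\bar q)\bar u>\bar w$.

Given half-widths $r_k$ and $p_0=s_0=0$, let $J_\epsilon(T)$ be the infimum of $\mathbb E[\sum_{k<T}|u_k|+|s_T|]$ over policies that satisfy

$$
\mathbb P\{|p_k|>r_k\}\le\epsilon,\qquad k=1,\dots,T. \tag{13}
$$

Policies may use past disturbances, but state measurements suffice. A controller can draw a surrogate triple from its conditional law given the observed transition. Using the surrogates preserves the joint law of states and inputs.

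Compared with [1], this model omits the small uncertain entries of the state matrix and the velocity constraints. It also replaces the fixed line-of-sight cone by a corridor around a prescribed reference.

### B. A Filter Linking the Two Models

Let $\zeta$ be the unit delay, and write $\hat u=\sum_{k\ge0}u_k\zeta^k$. The same notation is used for all sequences except positions, for which $\hat p=\sum_{k\ge0}p_{k+1}\zeta^k$, and likewise $\hat x$. Norms of polynomials are norms of their coefficient sequences.

Put $\mu=(1+\zeta)/2$ and $m_k=q_ku_k$. System (1), started at the origin, and system (12), started anywhere, become

$$
\begin{aligned}
(1-\zeta)^2\hat x&=(1-\zeta)\hat z=\hat a+\zeta\hat w,\\
(1-\zeta)^2\hat p&=\mu\hat u+\zeta\hat w+\hat e,\\
\hat e&:=\mu\hat m+(1-\zeta)\hat d+(1-\zeta)p_0+s_0.
\end{aligned} \tag{14}
$$

By (12), the velocity $s_{k+1}$ differs from $p_{k+1}-p_k$ by at most a constant.

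For an integer $L\ge2$, let

$$
S_L=\frac1L\sum_{i=1}^L\zeta^i,\qquad R_L=\frac{1-\mu S_L}{1-\zeta}.
$$

The polynomial $R_L$ has nonnegative coefficients with sum $(L+2)/2\le L$. For $2\le L_1\le L_2$, define

$$
H=S_{L_1}+S_{L_2}(1-\mu S_{L_1}),\qquad R=R_{L_1}R_{L_2}.
$$

The filter $H$ is strictly causal, and

$$
1-\mu H=(1-\mu S_{L_1})(1-\mu S_{L_2})=(1-\zeta)^2R. \tag{15}
$$

From $\|(1-\zeta)S_L\|_1=2/L$, $\|S_L\|_2=L^{-1/2}$ and $\|1-\mu S_L\|_1=2$, we get

$$
\begin{gathered}
\|H\|_1\le1+2L_1/L_2,\qquad \|H\|_2\le3L_1^{-1/2},\qquad \|(1-\zeta)H\|_1\le6/L_1,\\
\|R\|_1\le L_1L_2,\qquad \|(1-\zeta)R\|_1\le2L_1,\qquad \|(1-\zeta)^2R\|_1\le4.
\end{gathered} \tag{16}
$$

The $m_k$ are martingale differences with $\mathbb Em_k^2\le\bar u\,\mathbb E|u_k|$. With $f=\mathbb E\sum_{k<n}|u_k|$, orthogonality gives $\sum_{k<n}\mathbb E(H\mu\hat m)_k^2\le9\bar uf/L_1$. The Cauchy–Schwarz inequality and (16) then yield

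$$
\mathbb E\sum_{k<n}|(H\hat e)_k|\le C\Big(\sqrt{nf/L_1}+n/L_1+|p_0|+|s_0|\Big). \tag{17}
$$

## IV. Fuel Limits for the Approach Maneuver

The following result is proved in Appendix B.

**Proposition 2 (Fuel–Risk Law with Bounded Thrust).** Under Assumption 2 there is $r_{\min}$, depending only on the plant, such that the following hold uniformly in $\epsilon\in[0,1]$.

(a) For a fixed corridor $r_k\equiv r\ge r_{\min}$,

$$
\limsup_{T\to\infty}\Big|\frac{J_\epsilon(T)}{T\lambda(r)}-(1-\epsilon)\Big|\le Cr^{-1/18}.
$$

(b) For a narrowing corridor $r_k=r_f+\kappa(T-k)$, with fixed $\kappa>0$ and $r_f\ge r_{\min}$,

$$
J_\epsilon(T)=\big(1-\epsilon+O(T^{-1/18})\big)\Lambda_T,\qquad \Lambda_T:=\sum_{k=1}^T\lambda(r_k).
$$

By (5), as $T\to\infty$,

$$
\tfrac32\Big(\frac{\sigma^4}{12\kappa}\Big)^{1/3}-o(1)\le\frac{\Lambda_T}{T^{2/3}}\le\tfrac32\Big(\frac{4\sigma^4}{\kappa}\Big)^{1/3}+o(1).
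$$

The factor $1-\epsilon$ in (b) does not require abandoning the mission. The hard-constrained policy of Appendix B always arrives with $|p_T|\le r_f$ and bounded speed. With probability $\epsilon$, one can run that policy for a much larger slope $\kappa'$. Letting $T\to\infty$ and then $\kappa'\to\infty$ gives the same limit.

The guarantee in [1], [2] is stronger than (13). When the offline sample is successful, each chance constraint holds conditionally at every step. Under such a guarantee, even the saving $\epsilon$ disappears.

**Proposition 3 (Conditional Chance Constraints).** In the setting of Proposition 2, suppose that for some $\epsilon<1$ a policy satisfies, almost surely and for all $k<T$,

$$
\mathbb P_k\{p_{k+1}>r_{k+1}\}\le\epsilon,\qquad \mathbb P_k\{p_{k+1}<-r_{k+1}\}\le\epsilon.
$$

In case (a), its long-run fuel rate is at least $(1-Cr^{-1/18})\lambda(r)$. In case (b), its fuel is at least $(1-CT^{-1/18})\Lambda_T$.

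**Proof.** Given $\mathcal F_k$, the position $p_{k+1}$ lies in an interval of length $\bar q\bar u+2\bar d$. Each wall is respected with positive conditional probability, so $|p_{k+1}|\le r_{k+1}+\bar q\bar u+2\bar d$ almost surely.

Apply Proposition 2 with zero risk to this wider corridor. In case (a), widening changes $\lambda(r)$ by $O(r^{-4/3})$, by (7). In case (b), it changes $\Lambda_T$ by $O(\sum_kr_k^{-4/3})=O(1)$. $\square$

A restriction on the form of the controller has a much larger effect. Let $\mathcal G$ be the $\sigma$-field generated by all $q_k$, all $d_k$ and the randomization of the policy. Call a policy *affine* if, given $\mathcal G$, each $u_k$ is an affine function of $w_0,\dots,w_{k-1}$. This includes tube controllers whose nominal trajectory and linear gains are fixed in advance. It need not include those that re-optimize the nominal state online.

**Proposition 4 (Hard-Constrained Affine Policies).** Let Assumption 2 hold, and let $(w_k)$ be independent of $\mathcal G$. Let $r\ge\sigma$, $n=\lceil\sqrt{8r/\sigma}\rceil$ and $T\ge4n$. Every affine policy that keeps $|p_k|\le r$ almost surely for $k\le T$ satisfies

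$$
\mathbb E\sum_{k<T}|u_k|\ge cTr^{-1/4}.
$$

For the narrowing corridor and large $T$, this gives the lower bound $cT^{3/4}$.

**Proof.** Condition on $\mathcal G$. Let $g_{kj}$ and $h_{kj}$ be the coefficients of $w_j$ in $(1+q_k)u_k$ and in $p_k$. The support of $w_j$ has diameter at least $2\sigma$, so the hard constraint gives $\sum_j|h_{kj}|\le r/\sigma$.

For $0\le j<T-n$, put $\gamma_j=\sum_{k=j+1}^{j+n}|g_{kj}|$. By (12), for $1\le i\le n$,

$$
h_{j+1+i,j}=i+\sum_{k=j+1}^{j+i}\big(j+i-k+\tfrac12\big)g_{kj}\ge i(1-\gamma_j).
$$

Summing over $i$ and $j$ gives $\tfrac12n(n+1)\sum_j(1-\gamma_j)\le Tr/\sigma$. Therefore

$$
\frac T2\le T-n-\frac T4\le\sum_j\gamma_j\le\sqrt n\sum_{k<T}\|g_k\|_2,
$$

where $g_k=(g_{kj})_j$.

Let $Y=\sum_jg_{kj}w_j$. Then $\mathbb EY^2=\sigma^2\|g_k\|_2^2$ and $\mathbb EY^4\le3\bar w^2\sigma^2\|g_k\|_2^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^2\|g_k\|_2/(\sqrt3\,\bar w)$. Since $Y$ has zero mean, $\mathbb E|b+Y|\ge\frac12\mathbb E|Y|$ for every constant $b$. Together with $|1+q_k|\le2$, this gives $\mathbb E[|u_k|\mid\mathcal G]\ge c\|g_k\|_2$. Summing over $k$ proves the bound.

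For the narrowing corridor, take $r=r_f+\kappa T$. $\square$

Table I collects the results for the narrowing corridor.

**Table I. Least expected fuel as $T\to\infty$, where $\Lambda_T$ is of order $T^{2/3}$.**

| Constraints | Policies | Fuel |
|---|---|---|
| Hard | All causal | $(1+o(1))\Lambda_T$ |
| Conditional, any level below one | All causal | $(1+o(1))\Lambda_T$ |
| Unconditional, level $\epsilon$ | All causal | $(1-\epsilon+o(1))\Lambda_T$ |
| Hard | Affine, as in Proposition 4 | At least $cT^{1/12}\Lambda_T$ |

The results extend to several axes when the corridor is a box aligned with the thrusters and fuel is measured by $\sum_k\|u_k\|_1$, as in [1]. The lower bounds apply axis by axis, since $\mathcal F_k$ may contain the history of the other axes. A single coin, shared by all axes, attains the factor $1-\epsilon$ under a joint chance constraint. If each face has its own risk of 5%, the limiting saving is at most 10%.

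These conclusions do not contradict the measurements of [1], which compare particular controllers over maneuvers of about 24 to 40 steps. They show that, in the present model, a 5% risk cannot produce a factor of three between optimal designs on long approaches.

## V. Conclusions

For the impulsive double integrator with bounded, zero-mean, iid disturbances, a violation rate $\epsilon$ saves exactly the fraction $\epsilon$ of the long-run fuel. The law persists asymptotically under sufficient bounded thrust, mass uncertainty and position noise, in both fixed and narrowing corridors. In the same limits, conditional chance constraints give no leading-order saving. The error exponent $1/18$ is not claimed to be sharp. Corridors that are not boxes, velocity constraints and the orbital coupling terms are not covered.

## Appendix A. Proof of the Size Estimates

**Step 1: a braking rule.** Start from $|x_0|\le r$ and $v_0=0$, and let $x_{k+1}$ be the point of $[-r,r]$ nearest to $x_k+v_k$. We claim that

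$$
\mathbb E\sum_{k<n}|a_k|+\mathbb E|v_n|\le n(4\sigma^4/r)^{1/3}+2\sigma\sqrt n. \tag{18}
$$

Under this rule, $z_k$ lies between $0$ and $v_k$. If $a_k\ne0$, then $x_{k+1}=r\operatorname{sign}v_k$. With $\phi(v)=v|v|$, it follows that

$$
x_{k+1}a_k=-r|a_k|,\qquad x_{k+1}\big(\phi(z_k)-\phi(v_k)\big)=-r(v_k^2-z_k^2).
$$

Also, $\mathbb Ev_{k+1}^2=\mathbb Ez_k^2+\sigma^2$, so

$$
\sum_{k<n}\mathbb E(v_k^2-z_k^2)=n\sigma^2-\mathbb Ev_n^2\ge0.
$$

Since $\phi'$ is 2-Lipschitz,

$$
\mathbb E[x_{k+1}\phi(v_{k+1})]\ge\mathbb E[x_k\phi(v_k)]+\mathbb E[|z_k|v_k^2]-r\mathbb E(v_k^2-z_k^2)-r\sigma^2.
$$

Summing and using $x_n\phi(v_n)\le rv_n^2$ gives $\sum_{k<n}\mathbb E[|z_k|v_k^2]\le2rn\sigma^2$. Because $z_kv_k\le(|z_k|v_k^2)^{2/3}$, Jensen's inequality yields

$$
\sum_{k<n}\mathbb E[z_kv_k]\le n(2r\sigma^2)^{2/3}.
$$

Finally,

$$
x_{k+1}v_{k+1}-x_kv_k=z_kv_k-r|a_k|+x_{k+1}w_k.
$$

Sum this identity and use $\mathbb E|v_n|\le\sigma\sqrt n$ to obtain (18). Hence $\lambda\le(4\sigma^4/r)^{1/3}$. The policy $z_k=0$ gives $\lambda\le\sigma$.

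**Step 2: the lower bound on $\lambda$.** Run the optimal policy from the origin. All variables are bounded. Let $\langle\cdot\rangle$ denote time averages of expectations, along a subsequence on which the averages below converge. Then $\langle|a|\rangle=\lambda$ and $\langle z\rangle=0$. The identity

$$
x_{k+1}v_{k+1}-x_kv_k=z_k^2+x_ka_k+x_{k+1}w_k
$$

gives $\langle z^2\rangle\le r\lambda$.

For $b>0$, let $\Phi$ be even with $\Phi''(t)=\frac3{2b}\max\{1-t^2/b^2,0\}$. Then $|\Phi'|\le1$. Taylor's formula with integral remainder gives

$$
\mathbb E\Phi(z+w_0)-\Phi(z)\ge\frac3{2b}\Big[\frac{\sigma^2}2-\frac1{b^2}\Big(\frac{\sigma^2z^2}2+\frac{z\,\mathbb Ew_0^3}3+\frac{\mathbb Ew_0^4}{12}\Big)\Big].
$$

Average this inequality, using $\Phi(z_k)\ge\Phi(v_k)-|a_k|$ and $\mathbb Ew_0^4\le\bar w^2\sigma^2$. With $S=r\lambda+\bar w^2/6$, the result is

$$
\lambda\ge\frac{3\sigma^2}{4b}\Big(1-\frac S{b^2}\Big).
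$$

The choice $b^2=3S$ gives $12S\lambda^2\ge\sigma^4$, which completes (5).

**Step 3: the bounds on $V$.** Put $n=\lceil r^{2/3}\rceil$ and $\rho=(1+r)^{1/3}$. Run the optimal policy from $(x,v)$, and let $f=\mathbb E\sum_{k<n}|a_k|$. We have $|\mathbb Ez_k-v|\le f$ for $k<n$, and $|\sum_{k<n}z_k|\le2r$. Hence $f\ge|v|-2r/n$. Equality in (4), together with $V\ge0$, gives

$$
V(x,v)\ge|v|-2r/n-n\lambda\ge|v|-C\rho.
$$

A minimizer $(x^*,v^*)$ of $V$ therefore has $|v^*|\le C\rho$, so $V(x^*,0)\le C\rho$.

Let $M=\max_xV(x,0)$, attained at $x^\dagger$. Since $V(x,v)\le M+|v|$, it remains to show that $M\le C\rho$. For $r\le1$, this follows from the Lipschitz bound in $x$.

For $r>1$, move an interval of half-width $r/2$ at constant speed for $n$ steps, from center $x^\dagger/2$ to center $x^*/2$. It initially contains $x^\dagger$, stays inside $[-r,r]$, and has speed at most $r/n$. By convexity, $V(\cdot,0)\le(M+V(x^*,0))/2$ on the final interval.

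Start at $(x^\dagger,0)$, match the speed of the interval, and apply the braking rule in the moving frame. By (4) and (18),

$$
M\le\frac{2r}n+n(8\sigma^4/r)^{1/3}+2\sigma\sqrt n+\frac{M+V(x^*,0)}2.
$$

Thus $M\le C\rho$. $\square$

## Appendix B. Proof of the Law with Bounded Thrust

### A. Lower Bound

Take a policy for (12) that satisfies (13) and has fuel $J$. Set $L_1=L_2=L$, and drive (1) with the same $w_k$ and the impulses

$$
\hat a=\mu(\hat u+H\hat e).
$$

These impulses are adapted, because $H$ is strictly causal. By (14) and (15), $\hat p-\hat x=R\hat e$. The sequence $e$ is bounded, so (16) gives

$$
|p_k-x_k|\le\Delta:=CL^2,\qquad |v_T|\le|s_T|+CL.
$$

In particular, $\mathbb P\{|x_k|\le r_k+\Delta\}\ge1-\epsilon$. By (17), the impulsive policy has fuel at most

$$
J+C\big(\sqrt{TJ/L}+T/L+L\big). \tag{19}
$$

*Case (a).* We may assume $J\le T\lambda(r)$. Take $L=\lceil r^{4/9}\rceil$, and apply (11) with half-width $r+\Delta$. By (7) and (19),

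$$
J/T\ge(1-\epsilon)\lambda(r)-Cr^{-7/18}-Cr^{4/9}/T.
$$

Since $\lambda(r)$ is of order $r^{-1/3}$, this is the required bound.

*Case (b).* We may assume $T\ge2$ and $J\le\Lambda_T$. With $L=\lceil T^{4/9}\rceil$, expression (19) is $J+O(T^{11/18})$.

Split the mission into $O(T^{1/9})$ blocks of length at most $\ell=\lceil T^{8/9}\rceil$. On a block starting at $k_0$, apply (11) with half-width $r_{k_0}+\Delta$. The velocity terms telescope, and we obtain

$$
J+O(T^{11/18})\ge(1-\epsilon)\sum_{k=1}^T\lambda(r_k+\kappa\ell+\Delta)-O(T^{4/9}).
$$

Choose an integer $j=O(T^{8/9})$ with $\kappa j\ge\kappa\ell+\Delta$. The sum is at least

$$
\Lambda_T-\sum_{i=0}^{j-1}\lambda(r_f+\kappa i)=\Lambda_T-O(T^{16/27}).
$$

Hence $J\ge(1-\epsilon)\Lambda_T-O(T^{11/18})$. Since $\Lambda_T$ is of order $T^{2/3}$, this is the required bound.

### B. Upper Bound

Applying no thrust costs at most $\sigma\sqrt T$. By the coin argument of Proposition 1, it suffices to construct a hard-constrained policy.

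**Step 1: limiting the speed in (1).** Let $\bar v\ge4(\omega+\bar w)$ and $\theta=1-2(\omega+\bar w)/\bar v$. At each state, clip the optimal velocity $z^*$ to a value $z\in[-\bar v,\bar v]$. This is feasible, because $z$ lies between $0$ and $z^*$.

The function $g(t)=G(x+t,t)$ is convex, and $|g(t)-|t||\le\omega+\bar w$. If clipping occurs, then $g(z)-g(0)\ge\theta|z|$. Convexity gives $g(z^*)\ge g(z)+\theta|z^*-z|$. In all cases,

$$
\lambda+V(x,v)=|z^*-v|+g(z^*)\ge\theta|z-v|+g(z).
$$

From the origin, the clipped policy thus satisfies $|x_k|\le r$, $|z_k|\le\bar v$ and

$$
\mathbb E\sum_{k<n}|a_k|\le(n\lambda(r)+\omega)/\theta. \tag{20}
$$

**Step 2: a robust reset for (12).** Let $(p^\circ,s^\circ)$ be the noise-free trajectory from the current state under a nominal input with $|u_k^\circ|\le\eta$. Apply

$$
\hat u=\hat u^\circ-H\hat e',\qquad \hat e'=\zeta\hat w+\mu\hat m+(1-\zeta)\hat d.
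$$

If all earlier inputs respect the thrust limit, then

$$
|u_k|\le\eta+(1+2L_1/L_2)(\bar w+\bar q\bar u)+6\bar d/L_1.
$$

By Assumption 2, constants $\eta>0$, $L_1$ and $L_2$ can be chosen so that this is at most $\bar u$. The thrust limit then holds by induction. Moreover, $\hat p-\hat p^\circ=R\hat e'$, so both tracking errors are bounded by a constant $c_0$.

From a state $(p,s)$, let the nominal input first brake to rest at constant thrust, in $\lceil|s|/\eta\rceil$ steps. From the resulting position $p'$, let it return to the origin by two equal and opposite thrust arcs of $\lceil\sqrt{|p'|/\eta}\rceil$ steps each. Afterwards, let it be zero.

This *reset* reaches the set $\mathbb B=\{|p|\le c_0,\ |s|\le c_0\}$ in $O(1+|s|+\sqrt{|p|})$ steps and remains there. Throughout, $|p_k|\le|p|+O(1+s^2)$. A reset started in $\mathbb B$ keeps $|p_k|$ and $|s_k|$ below a constant $c_1$ that depends only on the plant.

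**Step 3: one stage.** Suppose that the state is in $\mathbb B$ and the current half-width $r$ is large. Put $\kappa=0$ in case (a). Restart the time index, and choose

$$
n=\lceil r^{17/18}\rceil,\quad \bar v=r^{7/18},\quad L_1=\lceil r^{8/18}\rceil,\quad L_2=\lceil r^{9/18}\rceil,\quad r'=r-C_1r^{17/18}.
$$

The constant $C_1$ is fixed below. Simulate (1) from the origin with the same $w_k$, using the policy of Step 1 for half-width $r'$. For $n$ steps, apply

$$
\hat u=H(\hat a-\hat e),
$$

and then perform a reset.

*Thrust.* Since $\hat a=(1-\zeta)\hat z-\zeta\hat w$, induction and (16) give

$$
|u_k|\le6\bar v/L_1+(1+2L_1/L_2)(\bar w+\bar q\bar u)+CL_1^{-1/2}\le\bar u
$$

for large $r$.

*Position.* By (14) and (15),

$$
\hat p-\hat x=R(\hat e-\hat a)=R(\hat e+\zeta\hat w)-(1-\zeta)R\hat z.
$$

During the first $n$ steps, (16) therefore gives $|p_k|\le r'+O(L_1L_2)$ and $|s_k|=O(L_1)$. The reset takes $O(\sqrt r)$ steps and adds $O(L_1^2)$ to the position bound. We pad it so that the stage has a deterministic length $N=n+O(\sqrt r)$.

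The quantities $L_1L_2$, $L_1^2$ and $\kappa N$ are all $O(r^{17/18})$, and the constants above do not depend on $C_1$. A large enough $C_1$ thus ensures $|p_k|\le r-\kappa N$ throughout the stage, so the corridor is respected.

*Fuel.* By (7) and (20),

$$
\mathbb E\sum_{k<n}|a_k|\le n\lambda(r)+O(nr^{-7/18}).
$$

By (16) and (17), the fuel $f=\mathbb E\sum_{k<n}|u_k|$ satisfies

$$
f\le\big(1+O(r^{-1/18})\big)\,\mathbb E\sum_{k<n}|a_k|+C\big(\sqrt{nf/L_1}+n/L_1+1\big).
$$

Using $\sqrt{nf/L_1}\le r^{-1/18}f+nr^{-7/18}$, we obtain

$$
f\le n\lambda(r)+O(nr^{-7/18}). \tag{21}
$$

The reset costs $O(\sqrt r)$. The error term absorbs this, because $nr^{-7/18}\ge r^{5/9}$.

**Step 4: joining the stages.** Let $r_*$ be a threshold above which Step 3 applies and $\kappa N\le r/2$. Choose $r_{\min}$ larger than $1$, $c_1$ and the threshold for $\kappa=0$.

In case (a), repeat the stage. By (21), the long-run fuel rate is at most $\lambda(r)+O(r^{-7/18})$.

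In case (b), enlarge $r_*$ so that $r_*\ge2r_f$. Start a new stage whenever the previous one ends with a half-width of at least $r_*$, and likewise at time zero. Each such stage ends by time $T$. At most $r_*/\kappa$ steps then remain. A final reset covers them inside the corridor at cost $O(1)$, with $|s_T|\le c_1$.

Within a stage we have $r_k\le r$, so $\lambda(r)\le\lambda(r_k)$. Summing (21) gives

$$
J_0(T)\le\Lambda_T+O\Big(1+\sum_{k=1}^Tr_k^{-7/18}\Big)=\Lambda_T+O(T^{11/18}).\qquad\square
$$
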